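# DIMENSION OF STRONGLY SEMISMOOTH LIFTS OF POWER CONES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean projection onto the power cone $K_n^{(p,q)}$, where $0<p<q$ and $p+q=1$, is known to fail strong semismoothness at some points. We ask how many dimensions are needed to lift this cone to a cone whose projection is strongly semismooth everywhere. With no further condition the answer is exactly $n+4$. In fact every proper cone in $\mathbb R^d$, $d\ge2$, is a face of such a cone in $\mathbb R^{d+2}$. For bounded lifts to amenable cones, the least dimension lies between $n+2\log_2(1/p)$ and $n+2\log_2(1/p)+59$, whether or not $p$ is rational. Without amenability, there are bounded and strictly feasible lifts of dimension at most $n+63$.

*Key words and phrases.* power cone; Euclidean projection; strongly semismooth; lift; amenable cone.

## 1. Introduction

Semismooth Newton methods for conic optimization use the Euclidean projection onto the cone, and the standard proof of quadratic convergence needs this projection to be strongly semismooth [13]. All symmetric cones have this property [18]. Hien [8] studied the power cone

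$$K_n^{(p,q)}=\{(x,y,z)\in\mathbb R_+\times\mathbb R_+\times\mathbb R^n:\ \|z\|\le x^py^q\},\qquad p,q>0,\quad p+q=1,$$

and showed that the property fails at certain points whenever $p\ne q$. To recover it, one has to change the formulation.

The usual change is a lift [7]: one writes the cone as $\pi(C\cap L)$, with $C\subset\mathbb R^N$ a better behaved cone, $L$ a subspace and $\pi$ a linear map. For rational $p$, a product of second order cones can serve as $C$ [2, 3]. If $p$ has denominator $b$, the best simple representation of this kind uses $\lceil\log_2b\rceil$ three-dimensional cones [19]. For irrational $p$, no semialgebraic $C$ can serve.

In this paper we allow any closed convex cone $C$ whose projection is strongly semismooth everywhere. For $p<q$ we prove the following.

1. The least possible $N$ is $n+4$. Two extra dimensions suffice for every proper cone, and one does not suffice for the power cone.
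2. If $C$ is amenable and the lift is bounded (Definitions 2.2 and 2.3), then $N\ge n+2\lceil\log_2(1/p)\rceil$. This is attained up to an absolute additive constant for every real $p$, by a lift that is also strictly feasible.
3. Without amenability, there are bounded and strictly feasible lifts with $N\le n+63$.

Amenable cones include all spectrahedral cones [12] and the power cone itself [10]. So neither amenability nor strong semismoothness forces the logarithmic cost alone, but together they do. We prove all three results for the high dimensional power cone.

The closest earlier work on sections is by Chen, Ma and Sun [5]. For each order of semismoothness they found a section of a semidefinite cone whose projection fails to have that order, with the size growing as the order decreases. Our first theorem shows that, for general $C$, sections of codimension two can be arbitrary proper cones. The logarithmic lower bound uses facial reduction [4] in the way Sturm [17] and Lourenço [11] use it for error bounds. What we add is that strong semismoothness itself supplies the estimate needed at each step, together with a count of the dimension lost. Chains of faces obstruct lifts in a different way in [15].

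Section 2 collects definitions and tools. The three theorems are proved in Section 3, and two elementary constructions are left to the appendix.

**1.1. Notations.** We write $[t]_+=\max(t,0)$, and $\mathbf JF$ for the derivative of a map $F$. For a closed convex cone $C$, the dual cone is $C^\sharp$, the polar cone is $C^o=-C^\sharp$, the Euclidean projection is $\Pi_C$, and the tangent cone at $X$ is $\mathcal T_C(X)$. The cone is *proper* if it is pointed and has interior points. A *convex body* is a compact convex set $B$ with interior points, and $\widehat B=\{(ab,a):a\ge0,\ b\in B\}$ is the cone over it.

## 2. Preliminaries

### 2.1. Strong semismoothness

**Definition 2.1.** A locally Lipschitz map $F$ is *strongly semismooth* at $\bar\zeta$ if

$$F(\zeta)-F(\bar\zeta)-\mathbf JF(\zeta)(\zeta-\bar\zeta)=O(\|\zeta-\bar\zeta\|^2)$$

as $\zeta\to\bar\zeta$ through points of differentiability. A closed convex cone $C$ is *strongly semismooth* if $\Pi_C$ is strongly semismooth at every point.

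Products of strongly semismooth cones are strongly semismooth. So are their duals, by Moreau decomposition. The next fact is standard; see [13].

**Proposition 2.1.** *If $F$ is strongly semismooth at $\bar\zeta$, then it is directionally differentiable there, and $F(\bar\zeta+h)=F(\bar\zeta)+F'(\bar\zeta;h)+O(\|h\|^2)$.*

*Proof.* There are $c,t_0>0$ such that, for almost every unit vector $u$, the quotient $(F(\bar\zeta+tu)-F(\bar\zeta))/t$ has derivative of norm at most $c$ for almost all $t\in(0,t_0)$. It is therefore $c$-Lipschitz in $t$. By continuity this holds for all $u$. Now let $t\downarrow0$. □

We also use the formula of Zarantonello [20]: $\Pi_C'(X;h)=\Pi_{\mathcal T_C(X)}(h)$ for $X\in C$.

For a closed convex cone $C$, put $X(\zeta)=\Pi_C(\zeta)$ and $S(\zeta)=\Pi_C(\zeta)-\zeta$. Both maps are Lipschitz. By Moreau decomposition, $(X,S)$ is the unique pair with

$$X\in C,\qquad S\in C^\sharp,\qquad \langle X,S\rangle=0,\qquad X-S=\zeta .$$

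Fix $\bar\zeta$, with pair $(\bar X,\bar S)$, and define

$$\Psi(\zeta)=\langle\bar X,S(\zeta)\rangle-\langle\bar S,X(\zeta)\rangle. \tag{1}$$

**Proposition 2.2.** *The following are equivalent.*

(a) *$\Pi_C$ is strongly semismooth at $\bar\zeta$.*

(b) *$\nabla\Psi(\zeta)=O(\|\zeta-\bar\zeta\|^2)$ as $\zeta\to\bar\zeta$ outside a null set.*

(c) *The Lipschitz constant of $\Psi$ on the ball of radius $\rho$ about $\bar\zeta$ is $O(\rho^2)$ as $\rho\downarrow0$.*

*Proof.* Suppose that $J=\mathbf J\Pi_C(\zeta)$ exists. It is symmetric because $\Pi_C$ is the gradient of $\frac12\|\Pi_C\|^2$, and $J\zeta=\Pi_C(\zeta)$ by homogeneity. Hence

$$\nabla\Psi(\zeta)=(J-I)\bar X-J\bar S=J\bar\zeta-\bar X=\Pi_C(\zeta)-\Pi_C(\bar\zeta)-J(\zeta-\bar\zeta).$$

This gives (a)⇒(b). It also gives (c)⇒(a), on taking $\rho=2\|\zeta-\bar\zeta\|$. Finally (b)⇒(c), since the Lipschitz constant of a Lipschitz function on a ball is the essential supremum of the norm of its gradient. □

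### 2.2. Power cones and their lifts

Let $m\ge2$, $n\ge1$, $0<\alpha_1\le\dots\le\alpha_m$ and $\sum\alpha_i=1$. The high dimensional power cone is

$$K_\alpha^{(m,n)}=\Big\{(x,z)\in\mathbb R_+^m\times\mathbb R^n:\ \|z\|\le\prod_{i=1}^m x_i^{\alpha_i}\Big\}.$$

Its dual is obtained by replacing each $x_i$ by $x_i/\alpha_i$ in the inequality (see [10]), so the two cones are linearly isomorphic. We have $\alpha_1<\frac12$ unless $\alpha=(\frac12,\frac12)$, which gives the rotated second order cone.

**Definition 2.2.** A *lift* of a cone $K$ to a closed convex cone $C\subset\mathbb R^N$ is a representation $K=\pi(C\cap L)$, with $L$ a linear subspace and $\pi$ a linear map. Its *dimension* is $N$. The lift is *bounded* if $C\cap L\cap\ker\pi=\{0\}$, or equivalently if $\|X\|\le c\|\pi X\|$ on $C\cap L$ for some $c$. It is *strictly feasible* if $L$ meets $\operatorname{int}C$. It is *regular* if it is both bounded and strictly feasible.

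**Proposition 2.3.** *Let $K=\{\kappa:\exists w,\ \Lambda_i(\kappa,w)\in K_i,\ i=1,\dots,j\}$ be pointed, where the $\Lambda_i$ are linear. Suppose that $\kappa=0$ forces $w=0$ in this system, and that some $(\kappa,w)$ satisfies $\Lambda_i(\kappa,w)\in\operatorname{int}K_i$ for all $i$. If each $K_i$ has a regular lift to $C_i$, then $K$ has a regular lift to $\prod C_i$.*

*Proof.* Write $K_i=\pi_i(C_i\cap L_i)$. The map $\Lambda=(\Lambda_i)$ is injective, since $\Lambda(\kappa,w)=0$ gives $\pm\kappa\in K$, and then $\kappa=0$ and $w=0$. Let $L$ consist of those $(X_i)\in\prod L_i$ for which $(\pi_iX_i)=\Lambda(\kappa,w)$ for some $(\kappa,w)$, and let $\pi$ send $(X_i)$ to $\kappa$. This is a bounded lift. It is strictly feasible because $\pi_i(L_i\cap\operatorname{int}C_i)=\operatorname{int}K_i$ [14, §6]. □

**Definition 2.3.** (see [11, 12]) A closed convex cone $C$ is *nice* if $F^\sharp=C^\sharp+F^\perp$ for every face $F$. It is *amenable* if for every face $F$ there is $c$ such that $\operatorname{dist}(X,F)\le c\operatorname{dist}(X,C)$ for all $X\in\operatorname{span}F$.

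Amenable cones are nice. Polyhedral cones are amenable, and so are finite products and intersections of amenable cones [12, Propositions 2.3 and 3.4]. A pointed cone whose nonzero proper faces are all rays is amenable, directly from the definition.

We also need the following case of [1, Corollary 3]. If a subspace $M$ meets the relative interior of a closed convex cone $F$, then on bounded sets

$$\operatorname{dist}(X,F\cap M)\le c\,\big(\operatorname{dist}(X,F)+\operatorname{dist}(X,M)\big). \tag{2}$$

## 3. Strongly semismooth lifts of $K_\alpha^{(m,n)}$

**Theorem 3.1.**

(i) *Every proper cone in $\mathbb R^d$, $d\ge2$, is linearly isometric to a face of a proper strongly semismooth cone in $\mathbb R^{d+2}$.*

(ii) *If $\alpha\ne(\frac12,\frac12)$, the least dimension of a lift of $K_\alpha^{(m,n)}$ to a strongly semismooth cone is $m+n+2$.*

For example, Shapiro's planar convex body [16], whose projection is not directionally differentiable, is an affine section of a strongly semismooth cone in $\mathbb R^5$.

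We need four lemmas. The first two give the obstruction and the other two give the construction. The inequality in Lemma 3.1 is a homogeneous form of the quadratic facial violation condition of [6].

**Lemma 3.1.** *Let $C$ be strongly semismooth, $\bar S\in C^\sharp$ and $F=C\cap\bar S^\perp$. There is $c$ such that*

$$\operatorname{dist}(X,F)^2\le c\,\|X\|\,\langle\bar S,X\rangle\qquad\text{for all }X\in C.$$

*Proof.* The polar of $\mathcal T_{C^o}(-\bar S)$ is $F$. Zarantonello's formula for $C^o$ and Moreau decomposition therefore give $\Pi_C'(-\bar S;h)=\Pi_F(h)$. By Proposition 2.1, for a large enough $c_0$,

$$\|\Pi_C(-\bar S+h)-\Pi_F(h)\|\le c_0\|h\|^2\qquad\text{whenever }\|h\|\le 1/(2c_0).$$

Let $X\in C$ with $\delta=\operatorname{dist}(X,F)>0$. Put $t=\delta/(2c_0\|X\|)\le1/(2c_0)$ and $h=t(X-\Pi_FX)/\delta$. Then $\Pi_F(h)=0$ and $\langle X,h\rangle=t\delta$. Since $\Pi_C(\zeta)-\zeta\in C^\sharp$ for every $\zeta$,

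$$t\delta-\langle\bar S,X\rangle=\langle X,-\bar S+h\rangle\le\langle X,\Pi_C(-\bar S+h)\rangle\le c_0\|X\|t^2=t\delta/2 .$$

This is the claim with $c=4c_0$. □

**Lemma 3.2.** *Let $C$ be strongly semismooth and let $G=C\cap\bar S^\perp$, where $\bar S$ is any nonzero vector. If $\bar X\in G$ and $h\in\mathcal T_G(\bar X)$, then $\operatorname{dist}(\bar X+th,G)=O(t^2)$ as $t\downarrow0$.*

*Proof.* *Case 1: there are $X_\pm\in C$ with $\langle\bar S,X_\pm\rangle=\pm1$.* Since $\Pi_C'(\bar X;h)=h$, Proposition 2.1 gives $X_t:=\Pi_C(\bar X+th)=\bar X+th+O(t^2)$. Hence $\langle\bar S,X_t\rangle=O(t^2)$. Adding to $X_t$ a nonnegative $O(t^2)$ multiple of $X_+$ or $X_-$ produces a point of $G$.

*Case 2: otherwise.* After a change of sign, $\bar S\in C^\sharp$. Then $\Pi_C(Y-\bar S)=Y$ for all $Y\in G$, so $\Pi_C'(\bar X-\bar S;h)=h$. By Proposition 2.1, the pair $(X_t,S_t)$ of the point $\bar X-\bar S+th$ satisfies

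$$X_t=\bar X+th+O(t^2),\qquad S_t=\bar S+O(t^2).$$

Let $Y=\Pi_G(X_t)$. From $\langle S_t,X_t\rangle=\langle\bar S,Y\rangle=0$ and $\langle S_t,Y\rangle\ge0$ we get

$$\langle\bar S,X_t\rangle\le\langle\bar S-S_t,X_t-Y\rangle\le\|\bar S-S_t\|\operatorname{dist}(X_t,G).$$

Lemma 3.1 now gives $\operatorname{dist}(X_t,G)\le c\|X_t\|\,\|\bar S-S_t\|=O(t^2)$. □

For the next lemma, let $B$ be a convex body described near its boundary by $g\le0$. Assume that $\nabla g$ is locally Lipschitz and is nonzero on $\operatorname{bd}B$. Assume also that $g$ is $C^2$ near each boundary point outside a set $Z$ of surface measure zero, and that for every $\bar b\in\operatorname{bd}B$,

$$\nabla^2g(b)(b-\bar b)=\nabla g(b)-\nabla g(\bar b)+O(\|b-\bar b\|^2)\qquad\text{as }b\to\bar b\text{ in }\operatorname{bd}B\setminus Z. \tag{3}$$

Put $\mathbf n=\nabla g/\|\nabla g\|$ and $\nu(b)=(-\nabla g(b),\langle\nabla g(b),b\rangle)$. Call $\bar b\in\operatorname{bd}B$ *round* if there is $c$ such that $\|b-b'\|\le c\|\mathbf n(b)-\mathbf n(b')\|$ for all boundary points $b,b'$ whose normals are close enough to $\mathbf n(\bar b)$.

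**Lemma 3.3.** *Under these assumptions, $\Pi_{\widehat B}$ is strongly semismooth everywhere, except possibly at the points $-\lambda\nu(\bar b)$ with $\lambda>0$ and $\bar b$ not round.*

*Proof.* Write $C=\widehat B$. The claim is clear in the interiors of $C$ and $C^o$. It is also clear at $\bar\zeta=0$, where $\Psi=0$. Every other point has a pair of the form

$$X=a(b,1),\qquad S=\lambda\nu(b),\qquad b\in\operatorname{bd}B,\quad a,\lambda\ge0,\quad a+\lambda>0 .$$

Let $\bar\zeta$ be such a point, with $\bar a>0$ or $\bar b$ round. If $C$ meets every neighbourhood of $\bar\zeta$, then $\bar S=0$ and $\Psi$ vanishes on $C$. Likewise, if $C^o$ meets every neighbourhood, then $\bar X=0$ and $\Psi$ vanishes on $C^o$. So it suffices to check Proposition 2.2(b) on the open set $U$ of points outside $C\cup C^o$.

The quantities $a,b,\lambda$ are Lipschitz functions of $\zeta\in U\cup\{\bar\zeta\}$ near $\bar\zeta$. Indeed, $a$ is a coordinate of $X$. If $\bar a>0$, then $b$ is read off from $X$. If $\bar a=0$, then $\mathbf n(b)$ is read off from $S$, and roundness applies. Finally, $\lambda=\|S\|/\|\nu(b)\|$.

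Put $\rho=\|\zeta-\bar\zeta\|$, $e=b-\bar b$, $\gamma=\nabla g(b)$ and $\bar\gamma=\nabla g(\bar b)$. Then (1) becomes

$$\Psi=\bar a\lambda\langle\gamma,e\rangle+\bar\lambda a\langle\bar\gamma,e\rangle .$$

Both inner products are $O(\rho^2)$, because $g(b)=g(\bar b)=0$.

The points $\zeta$ with $b\in Z$ form a null set, since $\zeta$ is a locally Lipschitz function of $(a,\lambda,b)$. At almost every other point of $U$ we may differentiate along a unit direction. The derivatives $\dot a,\dot\lambda,\dot b$ are bounded, and $\langle\gamma,\dot b\rangle=0$. Using (3),

$$\dot\Psi=\bar a\lambda\langle\nabla^2g(b)e,\dot b\rangle+\bar\lambda a\langle\bar\gamma-\gamma,\dot b\rangle+O(\rho^2)=(\bar a\lambda-\bar\lambda a)\langle\gamma-\bar\gamma,\dot b\rangle+O(\rho^2).$$

Both $\bar a\lambda-\bar\lambda a$ and $\gamma-\bar\gamma$ are $O(\rho)$, so $\dot\Psi=O(\rho^2)$. □

**Lemma 3.4.** *Let $\phi:\mathbb R^r\to\mathbb R$ be a convex $C^3$ function that takes a negative value, and suppose that $E=\{\phi\le0\}$ lies in $\{\|\xi\|^2<R\}$. For $b=(\xi,\eta)\in\mathbb R^r\times\mathbb R$ put $\chi(b)=R-\|b\|^2$. Then*

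$$B_\phi=\{b:\ \eta\ge0,\ \ [\phi(\xi)]_+^2\le\eta\,\chi(b)\}$$

*is a convex body with $C^1$ boundary, $E\times\{0\}$ is a face of it, and $\widehat B_\phi$ is strongly semismooth.*

*Proof.* On $\{\eta>0\}$ let $\Gamma=[\phi]_+^2/\eta-\chi$. This function is $C^1$, and $\Gamma-\|b\|^2$ is convex. The set $B_\phi$ is the closure of $\{\eta>0,\ \Gamma\le0\}$. It is thus a convex body, and its face at $\eta=0$ is $E\times\{0\}$. For a boundary point $b$ with $\eta>0$, strong convexity gives

$$\langle\nabla\Gamma(b),b-b'\rangle\ge\|b-b'\|^2\qquad\text{for all }b'\in B_\phi. \tag{4}$$

Let $g=[\phi]_+^2-\eta\chi$. Where $\eta>0$ we have $g=\eta\Gamma$. Near $E\times\{0\}$ we have $\chi>0$, so $g\le0$ implies $\eta\ge0$ there. On that face $\nabla g=(0,-\chi)$. Hence $g$ describes $B_\phi$ near its boundary, with locally Lipschitz and nonzero gradient.

Take $Z=\operatorname{bd}B_\phi\cap\{\phi=0\}$. Note that $\nabla\phi\ne0$ on $\{\phi=0\}$, and that $\eta\chi=0$ on $Z$. So $Z$ consists of two copies of a hypersurface of $\mathbb R^r$, and it has surface measure zero. On each side of $\{\phi=0\}$, the function $g$ agrees with a $C^3$ function, and the two gradients agree on $\{\phi=0\}$. This proves (3).

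Every boundary point $\bar b$ with $\bar\eta>0$ is round. Indeed, by (4) it is the only point with normal $\mathbf n(\bar b)$. By compactness, points with nearby normals lie near $\bar b$, where $\|\nabla\Gamma\|\le c$. For two such points, (4) gives $\langle\mathbf n(b)-\mathbf n(b'),b-b'\rangle\ge2\|b-b'\|^2/c$.

By Lemma 3.3, it remains to treat $\bar X=0$ with $\bar S$ a positive multiple of the $\eta$-coordinate vector. Here $\Psi$ is a constant multiple of the coordinate $X_\eta\ge0$ of $X(\zeta)$. Where $X_\eta=0$, its gradient is zero if it exists.

Consider the open set of $\zeta$ near $\bar\zeta$ with $X_\eta>0$. There $X=a(b,1)$ and $S=\lambda\nu(b)$, with $\eta>0$ and $\mathbf n(b)$ close to $(0,-1)$. By compactness $b$ is close to $E\times\{0\}$, so $\chi$ is bounded away from zero. From $[\phi]_+^2=\eta\chi>0$ we get $\phi>0$. Thus $b$ is close to the rim $\{\phi=0\}\times\{0\}$.

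Let $\sigma=-S_\xi/S_\eta$. This is a Lipschitz function of $\zeta$ near $\bar\zeta$, and it vanishes at $\bar\zeta$. Using $\eta=\phi^2/\chi$, we find

$$\sigma=\frac{\nabla_\xi g}{-\partial_\eta g}=\phi\,W(b),\qquad W=\frac{2(\nabla\phi+\phi\,\xi/\chi)}{\chi-2\eta^2}.$$

The map $W$ is $C^1$ and nonzero on a compact neighbourhood of the rim, so $\omega=1/(\chi\|W\|^2)$ is $C^1$ there. We obtain

$$X_\eta=a\eta=\|\sigma\|^2\cdot a\,\omega(b).$$

The factor $a\,\omega(b)$ is positively homogeneous of degree one in $X$. It therefore has bounded gradient, and its size is $O(\rho)$, where $\rho=\|\zeta-\bar\zeta\|$. Since $\sigma=O(\rho)$, the product rule gives $\nabla X_\eta=O(\rho^2)$ almost everywhere. Proposition 2.2 completes the proof. □

*Proof of Theorem 3.1.* (i) Choose orthonormal coordinates whose last basis vector is interior to the dual cone. The given cone is then $\widehat A$ for a convex body $A\subset\mathbb R^{d-1}$. Let $(u_j)$ be a dense sequence of unit vectors and put

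$$\psi(x)=\sum_{j\ge1}2^{-j}\Big[\langle u_j,x\rangle-\max_{x'\in A}\langle u_j,x'\rangle\Big]_+^4,\qquad \phi(x,w)=\psi(x)+w^2-w .$$

The function $\psi$ is convex, nonnegative and $C^3$. Its zero set is $A$, so all its sublevel sets are bounded. Hence $\phi$ satisfies the assumptions of Lemma 3.4 with $r=d$ and $R$ large.

We have $w\ge0$ on $E$, and the face $\{w=0\}$ of $E$ is $A\times\{0\}$. Therefore $A\times\{(0,0)\}$ is a face of $B_\phi$, and the cone over it is a face of $\widehat B_\phi\subset\mathbb R^{d+2}$.

(ii) Write $K=K_\alpha^{(m,n)}$ and $d=m+n$. A face is the intersection of the cone with the span of that face, so (i) gives a lift of dimension $d+2$.

Suppose that $K=\pi(C\cap L)$ with $C\subset\mathbb R^N$ strongly semismooth and $N\le d+1$. Adding a zero coordinate if necessary, we may take $N=d+1$. If $\dim L=d$, then $K$ is isomorphic to the hyperplane section $C\cap L$. If $\dim L=d+1$, then $\pi^T$ maps $K^\sharp$ isomorphically onto a hyperplane section of $C^\sharp$. Since $K^\sharp$ is isomorphic to $K$, in both cases $K$ satisfies the conclusion of Lemma 3.2.

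Let $\bar X=(1,0,\dots,0)$ and $h=(0,u)$, with $u\in\mathbb R^n$ a unit vector. Put $\tau=1/(1-\alpha_1)\in(1,2)$. The points $(1,t^\tau,\dots,t^\tau,tu)$ belong to $K$, so $h\in\mathcal T_K(\bar X)$. On the other hand, if a point of $K$ lies within distance $\varepsilon\le t/2\le1$ of $\bar X+th$, then $t/2\le2^{\alpha_1}\varepsilon^{1-\alpha_1}$. Thus $\operatorname{dist}(\bar X+th,K)\ge ct^\tau$ for small $t$, which is not $O(t^2)$. □

The lift just constructed is bounded, but its cone is not nice and it is not strictly feasible. We now show what a well behaved facial structure costs.

**Theorem 3.2.** *Let $k=\lceil\log_2(1/\alpha_1)\rceil$. Suppose that $K_\alpha^{(m,n)}$ has a bounded lift to a strongly semismooth cone $C\subset\mathbb R^N$.*

(i) *If $C$ is nice, then $N\ge m+n+k-1$.*

(ii) *If $C$ is amenable, then $N\ge m+n+2(k-1)$.*

*Proof.* In both cases $C$ is nice. Write $K=K_\alpha^{(m,n)}=\pi(C\cap L)$. Let $M$ be the subspace of those $X\in L$ for which the $x_1$-coordinate of $\pi X$ is zero.

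For every $x'=(x_2,\dots,x_m)$ with positive entries and every nonzero $u\in\mathbb R^n$, there is $\mu>0$ such that $(\mu t^{1/\alpha_1},x',tu)\in K$ for $0<t\le1$. Choose preimages $X_t\in C\cap L$ of these points. They form a bounded family, and

$$\operatorname{dist}(X_t,M)=O(t^{1/\alpha_1}).$$

For $0<e\le1/\alpha_1$, say that a face $F$ of $C$ *has rate $e$* if $\operatorname{dist}(X_t,F)=O(t^e)$ for each of these families. The cone $C$ itself is an exposed face of rate $1/\alpha_1$.

*Claim.* Let $F$ be an exposed face of rate $e>1$. Then $\dim F\ge m+n$, and there is an exposed face $F'\subsetneq F$ of rate $e/2$. If $C$ is amenable and $\dim F'=\dim F-1$, then $F'$ has rate $e$.

We first show that $M$ misses the relative interior of $F$. Otherwise (2) gives $\operatorname{dist}(X_t,F\cap M)=o(t)$. But $\pi(F\cap M)\subset K\cap\{x_1=0\}\subset\{z=0\}$, whereas $\pi X_t$ has $z$-component $tu$. This is a contradiction. By separation [14, Theorem 11.2], there is $S\in M^\perp\cap F^\sharp$ that does not vanish identically on $F$.

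Let $V=M\cap\operatorname{span}F$. Applying (2) to these two subspaces gives $\operatorname{dist}(X_t,V)=o(t)$. Hence $(0,x',tu)$ is within $o(t)$ of the subspace $\pi V$. It follows that $\pi V$ contains $(0,x',0)$, and then also $(0,0,u)$. So $\dim V\ge m+n-1$. Since $S$ vanishes on $V$ but not on $F$, we get $\dim F\ge m+n$.

Put $F'=F\cap S^\perp$. Let $S_0\in C^\sharp$ expose $F$. By niceness there is $S_1\in C^\sharp$ that agrees with $S$ on $F$. Then $S_0+S_1$ exposes $F'$ and agrees with $S$ on $F$. The points $Y_t=\Pi_F(X_t)$ are bounded and lie within $O(t^e)$ of $M$, so $\langle S,Y_t\rangle=O(t^e)$. Lemma 3.1, applied to $S_0+S_1$, gives $\operatorname{dist}(Y_t,F')=O(t^{e/2})$. Thus $F'$ has rate $e/2$.

If $\dim F'=\dim F-1$, then $\operatorname{span}F'=S^\perp\cap\operatorname{span}F$. So $Y_t$ lies within $O(t^e)$ of a point of $\operatorname{span}F'$. That point is within $O(t^e)$ of $C$, and if $C$ is amenable it is within $O(t^e)$ of $F'$. The claim is proved.

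Now start from $F=C$, and note that $2^{-(k-1)}/\alpha_1>1$.

(i) Apply the claim $k-1$ times. Each step lowers the dimension. The last face still has rate greater than $1$, so its dimension is at least $m+n$.

(ii) Apply the claim repeatedly, halving the rate only at steps that lower the dimension by at least two. The process can continue as long as the rate exceeds $1$, and the dimension cannot fall forever. So we reach a face at which exactly $k-1$ halvings have occurred. Its dimension is at least $m+n$ and at most $N-2(k-1)$. □

**Remark 3.1.** The exponential cone $\operatorname{cl}\{(x,y,z):y>0,\ y\exp(x/y)\le z\}$ has no bounded lift to a nice strongly semismooth cone. To see this, use the curve $(-1,t,t\exp(-1/t))$ and define $M$ by $z=0$, which forces $y=0$ in the cone. The initial rate can now be arbitrarily large, so the construction of $F'$ yields arbitrarily long chains of faces.

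The last theorem shows that the coefficient $2$ in Theorem 3.2(ii) is best possible, and that niceness cannot be dropped from Theorem 3.2.

**Theorem 3.3.** *For all real exponents $\alpha$, the cone $K_\alpha^{(m,n)}$ has*

(i) *a regular lift to an amenable strongly semismooth cone, of dimension at most $n+1+58(m-1)+2\log_2(1/\alpha_1)$;*

(ii) *a regular lift to a strongly semismooth cone, of dimension at most $n+1+62(m-1)$.*

A product of second order cones spends three dimensions on each square root. The following lemma reduces this to two.

**Lemma 3.5.** *Let $B_1,\dots,B_j$ be convex bodies. If every $\widehat B_i$ is strongly semismooth, then so is the cone $C$ over $B_1\times\dots\times B_j$.*

*Proof.* The functions $h_i(v)=\max_{b\in B_i}\langle-v,b\rangle$ are Lipschitz, and

$$C^\sharp=\Big\{(v_1,\dots,v_j,\tau):\ \tau\ge\sum_i h_i(v_i)\Big\}.$$

Write the pair of $\zeta$ as $X=(w_1,\dots,w_j,a)$ and $S=(v_1,\dots,v_j,\tau)$. Put

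$$X_i=(w_i,a)\in\widehat B_i,\qquad S_i=(v_i,h_i(v_i))\in\widehat B_i^\sharp,\qquad \varepsilon=\tau-\sum_i h_i(v_i)\ge0 .$$

All terms in $0=\langle X,S\rangle=\sum_i\langle X_i,S_i\rangle+a\varepsilon$ are nonnegative, so all vanish. Hence $(X_i,S_i)$ is the pair of $\zeta_i=X_i-S_i$ for the cone $\widehat B_i$. Let $\Psi_i$ be the function (1) of that cone at $\bar\zeta_i$. Then

$$\Psi(\zeta)=\sum_i\Psi_i(\zeta_i)+\bar a\varepsilon-a\bar\varepsilon .$$

The last two terms vanish near $\bar\zeta$, because $a$ and $\varepsilon$ are continuous and $a\varepsilon=0$. Each $\zeta_i$ is Lipschitz in $\zeta$, so property (c) of Proposition 2.2 passes from the $\Psi_i$ to $\Psi$. □

*Proof of Theorem 3.3.* For $0<\theta<1$, consider the proper cone

$$Q_\theta=\{(u,v,w)\in\mathbb R_+^2\times\mathbb R:\ |w|\le\min(u,\ u^{1-\theta}v^\theta)\}.$$

For $u>0$ its conditions read $|w|\le u$ and $v\ge u|w/u|^{1/\theta}$. For $u=0$ they read $w=0$ and $v\ge0$. We first construct regular lifts of $Q_\theta$, using Proposition 2.3 in each case.

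By Proposition A.1, for each $\beta>6$ there is a body $B_\phi\subset\mathbb R^3$ as in Lemma 3.4 such that

$$(0,0,\tfrac12)\in\operatorname{int}B_\phi,\qquad \min\{\eta:(s,0,\eta)\in B_\phi\}=|s|^\beta\quad\text{for }|s|\le2. \tag{5}$$

*Case $\theta<1/6$.* Take $\beta=1/\theta$. By (5), $(u,v,w)\in Q_\theta$ if and only if there is $v'$ with

$$(w,0,v',u)\in\widehat B_\phi,\qquad u\pm w\ge0,\qquad v-v'\ge0 .$$

Here $u=0$ forces $v'=0$, and $(u,v,w,v')=(1,1,0,\frac12)$ is strictly feasible. This is a regular lift of dimension $7$ to a strongly semismooth cone. It is used only for part (ii).

*Case $\theta>5/6$.* Take $\beta=1/(1-\theta)$. We show that $(u,v,w)\in Q_\theta$ if and only if there is $\mu$ with

$$(-\beta w,\ \mu,\ u,\ (\beta-1)v)\in\widehat B_\phi^\sharp,\qquad u\pm w\ge0 .$$

The hyperplane $\xi_2=0$ meets $\operatorname{int}\widehat B_\phi$. So every linear functional that is nonnegative on the section extends to an element of $\widehat B_\phi^\sharp$. Thus $\mu$ exists exactly when

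$$u\eta-\beta ws+(\beta-1)v\ge0\qquad\text{for all }(s,0,\eta)\in B_\phi .$$

Let $u>0$ and $|w|\le u$. By (5), the left side has a local minimum at $s=\operatorname{sign}(w)|w/u|^{1/(\beta-1)}$, $\eta=|s|^\beta$. By convexity this minimum is global. Its value is $(\beta-1)(v-u|w/u|^{1/\theta})$, as required. For $u=0$ the system reduces to $w=0$ and $v\ge0$.

The vector $(0,\mu,0,0)$ lies in $\widehat B_\phi^\sharp$ only if $\mu=0$, and $(u,v,w,\mu)=(1,1,0,0)$ is strictly feasible. Since $B_\phi$ has $C^1$ boundary, all nonzero proper faces of $\widehat B_\phi^\sharp$ are rays. We have a regular lift of dimension $6$ to an amenable strongly semismooth cone.

*Case $\theta=2^{-j}$, $j\ge1$.* Let

$$P=\{(s,t):\ s^2+[t-1]_+^4\le t\}.$$

This is a convex body with a $C^3$ defining function, whose Hessian is $\operatorname{Diag}(2,12[t-1]_+^2)$. The tangent to the boundary is vertical only where $t>1$, so the curvature is positive everywhere. Hence all boundary points are round, and $\widehat P$ is strongly semismooth by Lemma 3.3. Its nonzero proper faces are rays.

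The cone over $P^j$ has dimension $2j+1$ and is strongly semismooth by Lemma 3.5. It is amenable, being an intersection of $j$ copies of $\widehat P\times\mathbb R^{2j-2}$. With $w_j=w$ and auxiliary variables $w_0,\dots,w_{j-1}$, consider the system

$$\big((w_i,w_{i-1})_{i=1}^j,\ u\big)\in\widehat{P^j},\qquad w_0\le u,\qquad w_0\le v .$$

We have $P\cap\{t\le1\}=\{s^2\le t\le1\}$. So for $u>0$, induction on $i$ gives $w_i^2\le uw_{i-1}\le u^2$, and therefore $(u,v,w)\in Q_\theta$. Conversely, a point of $Q_\theta$ with $u>0$ satisfies the system with $w_i=u\min(1,v/u)^{2^{-i}}$ for $i<j$. For $u=0$, all $w_i$ vanish and $v\ge0$. The choice $u=v=1$, $w_i=\frac12$ is strictly feasible. We have a regular lift of dimension $2j+3$ to an amenable strongly semismooth cone.

*General $\theta$.* The cones compose:

$$(u,v,w)\in Q_{\theta\theta'}\iff\exists v':\ (u,v,v')\in Q_{\theta'},\ \ (u,v',w)\in Q_\theta .$$

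Proposition 2.3 applies, with strictly feasible point $(u,v,v',w)=(1,1,\frac12,0)$.

Put $j=\lceil\log_2(1/\theta)\rceil-1$. Then $\theta=2^{-j}\theta_0^4$ with $\frac12\le\theta_0^4<1$, and $\theta_0>\frac56$ because $(\frac56)^4<\frac12$. Compose four copies of $Q_{\theta_0}$ and, if $j\ge1$, one copy of $Q_{2^{-j}}$. This gives a regular lift of $Q_\theta$ to an amenable strongly semismooth cone, of dimension at most

$$27+2j\le27+2\log_2(1/\theta).$$

If $\theta\ge1/6$ then $j\le2$. Together with the first case, this shows that dimension $31$ always suffices when amenability is not required.

*The power cones.* Let $\widetilde Q_p$ be $Q_p$ with $u$ and $v$ exchanged. Both $Q_q$ and $\widetilde Q_p$ lie in $K_1^{(p,q)}$, and their union is the whole cone. Hence $K_1^{(p,q)}=Q_q+\widetilde Q_p$. Proposition 2.3 applies to this sum, since $K_1^{(p,q)}$ is pointed and both summands have interior points. So $K_1^{(p,q)}$ has a regular lift of dimension at most $54+2\log_2(1/(pq))$ in the setting of (i), and at most $62$ in the setting of (ii).

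Proposition A.2 represents $K_\alpha^{(m,n)}$ by one second order cone in $\mathbb R^{n+1}$ and $m-1$ cones $K_1^{(p_i,q_i)}$, with

$$\sum_i\log_2\frac1{p_iq_i}\le2(m-1)+\log_2\frac1{\alpha_1}.$$

The second order cone is amenable and strongly semismooth. Adding the dimensions gives both bounds. □

## 4. Conclusion

The failure of strong semismoothness found in [8] can be removed by a lift with two extra dimensions, and not with one. For bounded lifts to amenable cones, the least dimension is $n+2\log_2(1/\alpha_1)+\Theta(m)$, with absolute constants that we have not optimized. We do not know whether boundedness can be dropped from Theorem 3.2.

These results concern the regularity of the projection. The usual quadratic convergence theorems also assume nonsingular generalized Jacobians, and we make no claim that the lifted problems satisfy that assumption.

## Appendix A

**Proposition A.1.** *For each $\beta>6$ there are $\phi:\mathbb R^2\to\mathbb R$ and $R$ that satisfy the assumptions of Lemma 3.4 and for which (5) holds.*

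*Proof.* For $|s|\le2$ and large $R$, put

$$\varphi(s)=|s|^{\beta/2}\sqrt{R-s^2-|s|^{2\beta}}=\sqrt R\,|s|^{\beta/2}f(s).$$

This function is $C^3$ because $\beta/2>3$. As $R\to\infty$, we have $f\to1$ in $C^2[-2,2]$. So for large $R$,

$$\varphi''(s)=\sqrt R\,|s|^{\beta/2-2}\Big(\tfrac\beta2\big(\tfrac\beta2-1\big)f+\beta sf'+s^2f''\Big)>0\qquad(s\ne0).$$

Extend $\varphi''$ to a nonnegative $C^1$ function on $\mathbb R$ and integrate twice. This extends $\varphi$ to a nonnegative convex $C^3$ function.

Let $\phi(\xi_1,\xi_2)=\varphi(\xi_1)+\xi_2^2-\xi_2$. Its minimum is $-\frac14$. Since $\varphi(\pm1)=\sqrt{R-2}>\frac14$, we have $E\subset[-1,1]\times[0,1]$, so Lemma 3.4 applies. The point $(0,0,\frac12)$ satisfies the inequalities defining $B_\phi$ strictly.

For $|s|\le2$, put $\vartheta(\eta)=\eta(R-s^2-\eta^2)$. Then $(s,0,\eta)\in B_\phi$ if and only if $\eta\ge0$ and $\vartheta(\eta)\ge\vartheta(|s|^\beta)$. For large $R$ the function $\vartheta$ is strictly increasing on $[0,2^\beta]$, so the least such $\eta$ is $|s|^\beta$. □

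**Proposition A.2.** *The cone $K_\alpha^{(m,n)}$ is described by a system as in Proposition 2.3, whose cones are one second order cone in $\mathbb R^{n+1}$ and $m-1$ cones $K_1^{(p_i,q_i)}$ with $\prod_i(p_iq_i)^{-1}\le4^{m-1}/\alpha_1$.*

*Proof.* We use Huffman's merging rule [9]. Start with the variables $x_i$, of weights $\alpha_i$. At step $i$, take the two remaining variables $u,v$ of smallest weights $a_i\le b_i$. Replace them by a new variable $w$ of weight $a_i+b_i$, and impose

$$(u,v,w)\in K_1^{(p_i,q_i)},\qquad p_i=\frac{a_i}{a_i+b_i},\qquad q_i=\frac{b_i}{a_i+b_i}.$$

For the last variable $w$, impose $\|z\|\le w$.

The largest possible absolute value of each new variable is the weighted geometric mean of the $x_i$ merged into it. So the system describes $K_\alpha^{(m,n)}$, and $x=0$ forces all new variables to vanish. A strictly feasible point is obtained by taking all $x_i=1$, $z=0$, and each new variable equal to half the bound in its own constraint.

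Finally, $(p_iq_i)^{-1}\le4b_i/a_i$. Every weight remaining after step $i$ is at least $b_i$, so $b_i\le a_{i+1}$. Hence $\prod_ib_i/a_i\le b_{m-1}/a_1\le1/\alpha_1$. □
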